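# Computing the Adjoint Matrix with Nearly Optimal Work and Multiplicative Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a recent theorem of Villard, the adjoint of a matrix of order $n$ over a commutative ring can be computed with $O(n^\beta)$ operations, where $\beta>2$ is an exponent of matrix multiplication. Any division-free program for the adjoint must perform at least $\log_2(n-1)$ multiplications one after another. We show that the two bounds can nearly be met at once. Given a recursive bilinear multiplication algorithm with integer coefficients and exponent $\beta>2$, we compute the adjoint over any commutative ring, without divisions or tests, with $O(n^\beta)$ operations and multiplicative depth $\log_2 n+O(\log\log n)$. For every fixed $\varepsilon>0$, we reach multiplicative depth $\log_2 n+O(1)$ with $O(n^{\beta+\varepsilon})$ operations.

## 1. Statement of the problem

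Let $A$ be a matrix of order $n\ge2$ over a commutative ring $R$ with identity. Its adjoint $A^*$ is the transposed matrix of cofactors, so that $AA^*=\det(A)I$. We consider two costs of computing it. One is the number of ring operations. The other is the *multiplicative depth*, the largest number of multiplications on a chain of dependent operations.

Over a commutative domain, and when certain minors are nonzero, the recursive method of Malaschonok [12] uses $O(n^\beta)$ operations, including exact divisions. Akritas and Malaschonok [1] reduced the number of consecutive matrix products in one recursive call from four to three, at the price of more operations. Both methods perform $\Theta(n)$ matrix products in sequence.

Depth $O(\log^2n)$ was obtained by Csanky [5], and by Preparata and Sarwate [13] with about $n^{\beta+1/2}$ operations. Both divide by integers. Berkowitz [3] obtained this depth over any commutative ring with about $n^{\beta+1}$ operations. Over fields, Kaltofen and Pan [9] reached polylogarithmic depth with nearly $n^\beta$ operations by randomization. Without divisions, the exponent of about $2.7$ of Kaltofen and Villard [10] was recently lowered to $\beta$ by Villard [15], whose paper does not address depth.

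We call $\beta\in(2,3]$ *admissible* if matrices of order $n$ can be multiplied by a bilinear algorithm with integer coefficients, $O(n^\beta)$ operations and depth $O(\log n)$. Multiplications by the fixed integer coefficients are carried out by additions. The usual recursive algorithms have this form. For instance, $\log_27$ is admissible, and according to [11] so is every $\beta\in(9/4,3]$.

A *step* is a circuit of depth $O(\log n)$ with at most one multiplication on every path. Thus any number of concurrent matrix products take one step, and a program of $s$ steps has multiplicative depth at most $s$.

**Main Theorem.** *Let $\beta$ be admissible and let $2\le\mu\le n$. There is a straight-line program with operations $+,-,\times$ that computes the adjoint, the determinant and the characteristic polynomial of every matrix of order $n$ over every commutative ring. It uses $O(\mu n^\beta)$ operations and*
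$$\log_2n+O\Big(1+\log\frac{\log n}{\log\mu}\Big)$$
*steps. The implied constants depend only on the multiplication algorithm. In particular:*

1. *$O(n^\beta)$ operations suffice for $\log_2n+O(\log\log n)$ steps;*
2. *for fixed $0<\varepsilon\le1$, $O(n^{\beta+\varepsilon})$ operations suffice for $\log_2n+O(1)$ steps.*

Both costs are close to lower bounds. Apply a program to a matrix of indeterminates over $\mathbb Z$. A value of multiplicative depth $s$ has degree at most $2^s$, and the entries of $A^*$ have degree $n-1$. Hence $s\ge\log_2(n-1)$. This remains true if exact polynomial divisions are allowed, as in [1], since they do not raise the degree. As for the number of operations, the adjoint of
$$\begin{pmatrix}I&F&0\\0&I&G\\0&0&I\end{pmatrix}$$
contains the product $FG$.

We take from Villard [15] the scheme of nested block projections with growing precision. It builds on [10] and on Strassen's elimination of divisions [14]. The nilpotent deformation used below appears in an independent construction, communicated by Giesbrecht and reported in [15]. Our contribution is to make the precision double at every step, apart from a bounded loss per level, and then to recover the adjoint with a bounded number of steps per level.

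Section 2 gives the identities from which the adjoint is recovered. Section 3 proves the theorems that control the number of steps. Section 4 contains the algorithm, the proof of the Main Theorem and an example. Section 5 compares the algorithm with the earlier ones.

## 2. Identities for the adjoint matrix

We assume for now that $n$ is a power of two. Let $N$ be the shift matrix, $Ne_j=e_{j+1}$ and $Ne_n=0$, and put
$$B=N+tA.$$
A *level* is a divisor $d$ of $n$, and we write $m=n/d$. Let $X_d$ be the $m\times n$ matrix with rows $e_d^T,e_{2d}^T,\dots,e_n^T$. Let $Y_d$ be the $n\times m$ matrix with columns $e_1,e_{d+1},\dots,e_{n-d+1}$. We drop the index $d$ when it is clear.

We expand in powers of $x^{-1}$. The notation $O(x^{-j})$ stands for a series with no power of $x$ above $x^{-j}$, and $[\,\cdot\,]_+$ is the polynomial part in $x$. Put
$$W=X(xI-B)^{-1}Y=\sum_{j\ge0}W_jx^{-j-1},\qquad W_j=XB^jY.$$
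Then $\deg_tW_j\le j$. If $d$ divides $d'$, the matrix $W$ of level $d'$ is a submatrix of that of level $d$.

At $t=0$, the entry $(a,b)$ of $W_j$ is $1$ if $j=(a-b+1)d-1$, and $0$ otherwise. Hence, with $J$ the shift matrix of order $m$,
$$\overline W:=\sum_{j<2d}W_jx^{-j-1}\equiv x^{-d}I+x^{-2d}J\pmod t.\tag{1}$$

Consider the two *Krylov matrices* of order $n$, one with block rows $XB^j$ and one with block columns $B^jY$, for $0\le j<d$. Modulo $t$ they are permutation matrices, so they are invertible over $R[[t]]$. Consequently there are unique monic matrix polynomials $Q=\sum Q_jx^j$ and $\widehat Q=\sum\widehat Q_jx^j$ over $R[[t]]$, of order $m$ and degree $d$, such that
$$\sum_jQ_jXB^j=0,\qquad\sum_jB^jY\widehat Q_j=0.\tag{2}$$
They are also unique modulo any power of $t$. We call them the *generators* of the level.

Since $(x^jI-B^j)(xI-B)^{-1}$ is a polynomial in $x$, it follows from (2) that
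$$QX(xI-B)^{-1}\quad\text{and}\quad(xI-B)^{-1}Y\widehat Q\quad\text{are polynomials in }x.\tag{3}$$
In particular, $P=QW$ is a polynomial of degree less than $d$. At level $n$, uniqueness and the Cayley–Hamilton theorem give $Q=\widehat Q=\chi$, where $\chi=\det(xI-B)$.

For a matrix polynomial $S=\sum S_jx^j$ of order $m$ over $R((t))$, let $\Phi_d(S)$ be the coefficient of $x^{-1}$ in $(xI-B)^{-1}YSX(xI-B)^{-1}$. Explicitly,
$$\Phi_d(S)=\sum_j\ \sum_{a+b=j-1}B^aY_dS_jX_dB^b.\tag{4}$$

**Theorem 1.**

(a) *At level $n$, let $g=(\chi(x)-\chi(0))/x$, and let $L\in R[[t]][x]$ satisfy $LP\equiv1$ modulo $(\chi,t^n)$. Then $A^*$ is the coefficient of $t^0$ in*
$$\Phi_n\big((-t)^{1-n}\chi Lg\big).$$

(b) *At any level $d$, the polynomial*
$$\rho(S)=S-\widehat Q\,\big[\widehat Q^{-1}SQ^{-1}\big]_+\,Q$$
*has degree less than $2d$ in $x$, and $\Phi_d(\rho(S))=\Phi_d(S)$.*

(c) *If $d$ divides $d'$, then $\Phi_{d'}(S)=\Phi_d(S^\uparrow)$, where $S^\uparrow$ is obtained from $S$ by inserting zero rows and columns at fixed positions.*

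(d) *$\Phi_1(S_0+S_1x)=S_1$.*

*Proof.* (a) Let $u$ be a scalar polynomial in $x$. The series $X(xI-B)^{-1}B^jY$ differs from $x^jW$ by a polynomial. Its product with $\chi$ is therefore a polynomial congruent to $x^jP$ modulo $\chi$. For any polynomial $f$, the coefficient of $x^{-1}$ in $(xI-B)^{-1}Yf(x)$ is $f(B)Y$. As $\chi(B)=0$, we obtain
$$\Phi_n(\chi u)\,B^jY=u(B)P(B)\,B^jY.$$
The vectors $B^jY$ with $j<n$ form a basis, so $\Phi_n(\chi u)=u(B)P(B)$.

For $u=Lg$ this matrix is $g(B)$ modulo $t^n$. The standard expression for the adjoint is $B^*=(-1)^{n-1}g(B)$, and the coefficient of $t^{n-1}$ in $(N+tA)^*$ is $A^*$.

(b) We have $\rho(S)=\widehat Q\cdot O(x^{-1})\cdot Q$, which gives the degree bound. By (3), $\Phi_d(\widehat QMQ)=0$ for every matrix polynomial $M$.

(c) The rows of $X_{d'}$ are among those of $X_d$, and the columns of $Y_{d'}$ are among those of $Y_d$. So zeros can be inserted in such a way that $Y_{d'}SX_{d'}=Y_dS^\uparrow X_d$.

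(d) This is (4) with $X_1=Y_1=I$. ∎

Formula (4) also gives a **truncation rule**. The coefficient of $t^0$ in $\Phi_d(S)$ does not depend on the terms of $S$ with positive powers of $t$. If $\deg_xS<2d$, it does not depend on the terms with $t^e$, $e\le-2d$, either.

## 3. Fundamental theorems

Fix $\eta=(\beta-2)/6$. Cantor and Kaltofen [4] multiply polynomials of length $h$ over any ring, commutative or not, by a bilinear algorithm over $\mathbb Z$ with $O(h\log h)$ products. Apply their algorithm for one sufficiently large fixed length recursively. This gives a bilinear algorithm with $O(h^{1+\eta})$ operations and depth $O(\log h)$.

We use it with matrix coefficients and Kronecker substitution. Consider two matrices of order $r$ over $R[x,x^{-1},t]$ whose exponents lie in a rectangle of $h$ points. Their product then takes **one step and $O(r^\beta h^{1+\eta})$ operations**. All our sizes $r$ and $h$ are $n^{O(1)}$.

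A matrix has *width* $D$ if its exponents of $x$ lie in $[-D,D]$. A matrix given modulo $t^K$ is represented with degree less than $K$ in $t$. The numbers $p\ge2$, $k$, $D$ and $K$ below are powers of two.

**Definition.** A matrix $F$ has *delay* $\tau$ in a program if, for every $i\ge0$, the coefficients of $F\bmod t^{2^i}$ are available after step $i+\tau$.

Thus low coefficients can be used before the high ones are known, as in relaxed power series arithmetic [8]. A sum or a product modulo $t^K$ increases the delay by at most one. For a product, we multiply the truncations modulo $t^{2^i}$ separately for each $2^i\le K$. The costs form a geometric series, so the bound above is unchanged.

The first theorem shows that an inversion which multiplies the precision by $p$ adds only a constant to the delay. The marking rule in its proof is in the spirit of the alphabetic codes of Gilbert and Moore [7].

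**Theorem 2.** *Let $E$ have order $r$, width $D$ and delay $\tau$, and let $E\equiv0\pmod{t^k}$. Then $(I-E)^{-1}\bmod t^{pk}$ can be computed with delay $\tau+2$ and $O(p^7r^\beta(Dk)^{1+\eta})$ operations.*

*Proof.* Let $p=2^\ell$ and $k=2^\kappa$. Modulo $t^{pk}$ we have $E=E_0+\dots+E_{\ell-1}$, where $E_s$ collects the powers of $t$ in $[2^sk,2^{s+1}k)$. The matrix $E_s$ is available after step $\kappa+s+1+\tau$.

Form a directed graph with two special vertices $o$ and $\infty$, and edges $o\to\infty$ and $\infty\to\infty$. For each $s<\ell$, add a cycle $C_s$ of length $2^s$:
$$o=(s,0)\to(s,1)\to\dots\to(s,2^s-1)\to o.$$
The cycles meet only at $o$, and the graph has at most $p+1$ vertices.

A segment of a walk is *aligned* if its length is a power of two and its starting time is a multiple of that length. We mark segments as follows.

- Every passage along the loop $C_0$ is marked with $E_0$.
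- For $s\ge1$, an aligned segment of length $2^{s-1}$ is marked with $E_s$ if it runs from $(s,j)$ to $(s,j+2^{s-1})$ for some $0\le j<2^{s-1}$.

Each complete passage around $C_s$ contains exactly one marked segment, because exactly one of its first $2^{s-1}$ times is a multiple of $2^{s-1}$. The *weight* of a walk is the ordered product of its marks. Let $T_i$ be the block matrix whose block $(u,v)$ is the sum of the weights of the walks of length $2^i$ from $u$ to $v$.

The matrix $T_0$ is filled directly with $0$, $I$, $E_0$ and $E_1$. For $i\ge1$, the weight of a walk of length $2^i$ is the product of the weights of its halves, unless the whole walk is a marked segment. This exception occurs only from $(i+1,j)$ to $(i+1,j+2^i)$, with $j<2^i$ and $i+1<\ell$. There is exactly one walk of length $2^i$ between such vertices, and its weight is $E_{i+1}$.

So $T_i$ is obtained by squaring $T_{i-1}$ and overwriting these blocks with $E_{i+1}$. By induction, $T_i$ is available after step $\kappa+i+2+\tau$.

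A walk from $o$ to $\infty$ consists of complete cycles followed by edges into $\infty$. Hence, for $i\le\ell$, the block $(o,\infty)$ of $T_i$ is
$$\sum_{\nu\ge0}\ \sum_{2^{s_1}+\dots+2^{s_\nu}<2^i}E_{s_1}\cdots E_{s_\nu}\equiv(I-E)^{-1}\pmod{t^{2^ik}}.$$
This gives delay $\tau+2$. There are $\ell\le p$ squarings modulo $t^{pk}$, of order $O(pr)$ and width $O(pD)$. Since $\beta\le3$ and $\eta\le1/2$, the stated cost follows. ∎

Next we remove the nonnegative powers of $x$ from a matrix close to $I$. Doing this in one pass would need a Toeplitz matrix with a block row for every power of $x$, which is too large. We use a few coarse passes instead.

**Theorem 3.** *Let $E$ be as in Theorem 2, and suppose that $D\le p^q$ for a fixed $q$. One can compute a matrix $U\equiv I\pmod{t^k}$, polynomial in $x$ of degree $O(p^3D)$, such that*
$$U(I+E)\equiv I+O(x^{-1})\pmod{t^{pk}}.$$
*The delay is $\tau+O(1)$ and the cost is $O(p^{16}r^\beta(Dk)^{1+\eta})$. The constants depend on $q$.*

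*Proof.* We work modulo $t^{pk}$. Suppose that all exponents of $x$ in $E$ are less than a power of two $\Delta\le2D$. Put $w=\max(1,\Delta/p^2)$ and write
$$E=\sum_{c<p^2}x^{wc}E^{(c)}(x),$$
where each $E^{(c)}$ is a polynomial in $x$ of degree less than $w$. Introduce a new variable $z$ and put $\widetilde E=\sum_cz^cE^{(c)}$. Let $\{\cdot\}_+$ and $\{\cdot\}_-$ select the nonnegative and the negative powers of $z$. Define
$$u_0=I,\qquad u_{i+1}=-\{u_i\widetilde E\}_+,\qquad\widetilde U=\sum_{i<p}u_i.$$
Since $u_i\equiv0\pmod{t^{ik}}$, we have $u_p=0$, and therefore
$$\widetilde U(I+\widetilde E)=I+\sum_{i<p}\{u_i\widetilde E\}_-.\tag{5}$$

Each $u_i\widetilde E$ in (5) has degree at most $p(w-1)$ in $x$. Substitute $z=x^w$, and call the image of $\widetilde U$ by the name $U$. Then $U(I+E)=I+E'$, where $E'\equiv0\pmod{t^k}$ and the exponents of $x$ in $E'$ are at most $p(w-1)-w$. They are negative if $w=1$, and less than $\Delta/p$ otherwise. Since $U$ is a polynomial in $x$, they are still at least $-D$.

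We do not compute the $u_i$ one after another. For $i\le p$, the degree of $u_i$ in $z$ is less than $p^3$. Put
$$T=\big(E^{(b-a)}\big)_{0\le a,b<p^3}.$$
The coefficients of $u_i$ with respect to $z$ form the first block row of $(-T)^i$. So those of $\widetilde U$ form the first block row of $(I+T)^{-1}$. The matrix $T$ has order $p^3r$, width $w$ and delay $\tau$, and it vanishes modulo $t^k$. Theorem 2 computes this inverse within the stated cost. The substitution and the product $U(I+E)$ add a constant to the delay and stay within the same cost. The degree of $U$ is $O(p^3w)$.

Start with $\Delta=2D$, and repeat the construction with $E'$ and $\Delta/p$ until a pass with $w=1$ has been made. There are at most $q+1$ passes. The product of their multipliers is the required matrix. ∎

**Theorem 4.** *Let $K\le p^q$ for a fixed $q$. Let $G$ be a matrix of order $r$ over $R[x,x^{-1},t]$, of width $K$ and delay $\tau$. Suppose that $G\bmod t=I+O(x^{-1})$.*

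(a) *Suppose that $G$ has an inverse of width $K$, and that this inverse modulo $t$ is a given matrix $V_0=I+O(x^{-1})$ with coefficients $0,\pm1$. Then one can compute $U$, polynomial in $x$ and of width $K$, such that*
$$UG\equiv I+O(x^{-1})\pmod{t^K}.$$

(b) *Suppose instead that $G=I+O(x^{-1})$, and that its inverse modulo $(t,x^{-K})$ is given and has coefficients $0,\pm1$. Then one can compute $G^{-1}$ modulo $(t^K,x^{-K})$.*

*In both cases the delay is $\tau+O(1)$ and the cost is $O(p^{16}r^\beta K^{2+2\eta})$. The constants depend on $q$.*

*Proof.* (a) For $k=1,p,p^2,\dots$ we maintain matrices $U$ and $V$ over $R[x,x^{-1}][t]/(t^k)$ such that
$$UGV=I,\qquad U\equiv I,\quad V\equiv V_0\pmod t,$$
where $U$ is a polynomial in $x$ and $V=I+O(x^{-1})$. We begin with $U=I$ and $V=V_0$.

Such matrices automatically have width $K$. Indeed, $t$ is nilpotent in this ring, so $U^{-1}$ is a polynomial in $x$ and $V^{-1}=I+O(x^{-1})$. The identity $U=V^{-1}G^{-1}$ bounds the exponents of $U$ from above. The identity $V=G^{-1}U^{-1}$ bounds those of $V$ from below.

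To pass from $k$ to $pk$, compute $E=UGV-I$ modulo $t^{pk}$. It has width $2K$ and vanishes modulo $t^k$. Theorem 3 gives $U'$ with $U'(I+E)=I+E'$, where $E'=O(x^{-1})$ has width $2K$ and vanishes modulo $t^k$. Theorem 2 gives $V'=(I+E')^{-1}$.

The pair $U'U$, $VV'$ satisfies our conditions modulo $t^{pk}$. Its terms outside width $K$ are therefore zero and are discarded. After at most $q$ such passages we reach precision $K$, and then $UG=V^{-1}=I+O(x^{-1})$. Each passage adds a constant to the delay and stays within the stated cost.

(b) Work modulo $x^{-K}$. If $GZ\equiv I\pmod{t^k}$, put $E=I-GZ$ and replace $Z$ by $Z(I-E)^{-1}\bmod t^{pk}$, using Theorem 2. Again at most $q$ passages are needed. ∎

We apply this to the generators. The reduction of a finite Toeplitz or Padé problem to the factorization of a triangular $2\times2$ symbol is classical; see, for example, [6].

**Consequence.** *Let $d$ be a level, and let $4d\le K\le p^q$ for a fixed $q$. Suppose that $W_0,\dots,W_{2d-1}$ are given with delay $\tau$. With delay $\tau+O(1)$ and $O(p^{16}m^\beta K^{2+2\eta})$ operations, one can compute:*

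1. *the generators $Q$ and $\widehat Q$ modulo $t^K$;*
2. *$Z=x^dQ^{-1}$ and $\widehat Z=x^d\widehat Q^{-1}$ modulo $(t^K,x^{-K})$;*
3. *the polynomials $W_j$, exactly, for all $j<K$;*
4. *if $d=n$, a polynomial $L$ of degree less than $n$ in $x$, with $LP\equiv1$ modulo $(\chi,t^K)$.*

*Proof.* Put
$$C=\begin{pmatrix}x^dI-J&I\\I&0\end{pmatrix},\qquad\Gamma=\begin{pmatrix}x^{-d}I&x^d\overline W\\0&-x^dI\end{pmatrix},\qquad G=C\Gamma.$$
The inverses of the two factors are
$$C^{-1}=\begin{pmatrix}0&I\\I&J-x^dI\end{pmatrix},\qquad\Gamma^{-1}=\begin{pmatrix}x^dI&x^d\overline W\\0&-x^{-d}I\end{pmatrix}.$$
So $G$ and $G^{-1}$ have width $2d$. By (1),
$$G\equiv I+x^{-d}M\pmod t,\qquad M=\begin{pmatrix}-J&-J^2\\I&J\end{pmatrix},\qquad M^2=0.$$
Thus Theorem 4(a) applies with $V_0=I-x^{-d}M$. From here on we work modulo $t^K$. Write
$$UC=\begin{pmatrix}Q'&P'\\L&H\end{pmatrix}.$$
The relation $UC\Gamma=I+O(x^{-1})$ shows first that $Q'$ is monic of degree $d$ and that $\deg_xL<d$. Since $W-\overline W=O(x^{-2d-1})$, it also gives
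$$Q'W-P'=O(x^{-d-1}),\qquad LW-H=x^{-d}I+O(x^{-d-1}).\tag{6}$$

The first relation in (6) says that $(\sum_jQ'_jXB^j)B^iY=0$ for $i<d$. The Krylov matrix of the columns $B^iY$ is invertible, so $Q'$ satisfies (2). Hence $Q'=Q$ and $P'=P$. The same procedure applied to the transposes $W_j^T$, with $J^T$ in place of $J$, gives $\widehat Q^T$. This proves item 1.

For item 2, apply Theorem 4(b) to $x^{-d}Q$ and $x^{-d}\widehat Q$. Modulo $t$ we have $U=I$, so both matrices are $I-x^{-d}J$, with inverse $\sum_iJ^ix^{-id}$.

Next, $W=Z\cdot x^{-d}P$ and $x^{-d}P=O(x^{-1})$. One product therefore gives $W_j\bmod t^K$ for $j<K$. These values are exact because $\deg_tW_j\le j$. This proves item 3.

Finally, if $d=n$, multiply the second relation in (6) by $\chi$. The polynomial $LP-H\chi$ equals $1+O(x^{-1})$, so it equals $1$. ∎

## 4. The algorithm

Put $\delta=(\beta-2)/60$ and $d_0=1$. Let $p_j$ be the least power of two with
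$$p_j\ge\max(\mu^{1/20},\,d_j^{\,\delta}).$$
While $d_j<n$, put $d_{j+1}=\min(n,d_jp_j)$ and $K_j=2d_{j+1}$. Let $s$ be the index with $d_s=n$, and put $K_s=4n$.

**Algorithm Adjoint**

*Input:* a matrix $A$ whose order $n$ is a power of two.

*Output:* $A^*$ and $\det(xI-A)$.

1. At level $d_0$, set $W_0=I$ and $W_1=N+tA$.

2. For $j=0,\dots,s$, apply the Consequence at level $d_j$ with $p=p_j$ and $K=K_j$, and keep $Q,\widehat Q,Z,\widehat Z$. If $j<s$, extract the first $2d_{j+1}$ terms of level $d_{j+1}$ as submatrices of the terms just computed. The levels run concurrently, each using coefficients as they become available.

3. At level $n$, form $S=(-t)^{1-n}\chi Lg$ and discard the positive powers of $t$.

4. For $j=s,\dots,0$, with $d=d_j$ and the matrices kept at that level, compute
$$S\leftarrow S-\widehat Q\,\big[x^{-2d}\widehat ZSZ\big]_+\,Q.$$
Keep only the terms $x^at^e$ with $a<2d$ and $-2d<e\le0$. If $j>0$, insert zeros to pass to level $d_{j-1}$.

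5. Return as $A^*$ the coefficient of $x^1t^0$ in $S$. To obtain $\det(xI-A)$, take the part of $\chi$ of total degree $n$ in $(x,t)$ and put $t=1$.

**Proof of the Main Theorem.**

*Correctness.* The parameters satisfy
$$4d_j\le K_j\le2d_jp_j\le p_j^{\,2+1/\delta}.$$
So the Consequence applies at every level, with $q=2+\lceil1/\delta\rceil$ fixed. It returns $\chi$ exactly, since $\deg_t\chi\le n$. The part of $\det(xI-N-tA)$ of total degree $n$ is $\det(xI-tA)$. This gives the characteristic polynomial and the determinant.

We claim that throughout item 4 the coefficient of $t^0$ in $\Phi_d(S)$ is $A^*$. This holds at the start by Theorem 1(a).

On entry to level $d_j$, the degree of $S$ in $x$ is less than $K_j$, and its exponents of $t$ lie in $(-K_j,0]$. For $j=s$ this follows from $\deg_xS<3n$ and the factor $t^{1-n}$. For $j<s$ it follows from the preceding truncation.

The terms missing from $Z$ and $\widehat Z$ modulo $x^{-K_j}$ therefore do not affect the polynomial part. The terms missing modulo $t^{K_j}$ affect only positive powers of $t$. So item 4 computes $\rho(S)$ correctly in all nonpositive powers of $t$. Theorem 1(b), the truncation rule and Theorem 1(c) preserve the claim. Theorem 1(d) then identifies the output with $A^*$.

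*Operations.* By the Consequence and the bound $K_j\le2d_jp_j$, level $d_j$ of item 2 costs
$$O\big(p_j^{20}(n/d_j)^\beta d_j^{\,2+2\eta}\big).$$
The products in items 3 and 4 have order $n/d_j$ and $O(K_j^2)$ exponent pairs, so they obey the same bound. Now $p_j^{20}=O(\mu\,d_j^{(\beta-2)/3})$ and $2\eta=(\beta-2)/3$. Hence the level costs
$$O\big(\mu n^\beta d_j^{-(\beta-2)/3}\big).$$
The $d_j$ are distinct powers of two, so the total is $O(\mu n^\beta)$.

*Steps.* We have $d_1\ge\min(n,\mu^{1/20})$ and $d_{j+1}\ge\min(n,d_j^{\,1+\delta})$. Hence
$$s=O\Big(1+\log\frac{\log n}{\log\mu}\Big).$$
The data of item 1 have delay $0$, and each level adds a constant. All results of item 2 are needed only modulo $t^{4n}$ or a lower power. They are therefore available after $\log_2(4n)+O(s)$ steps, and any remaining operations of item 2 are omitted. Items 3 and 4 take $O(s)$ further steps.

*Other orders.* If $n$ is not a power of two, pad to the next power $n'<2n$. The adjoint of $\operatorname{diag}(A,I)$ has $A^*$ as its leading block. A concurrent run on $\operatorname{diag}(A,0)$ gives $x^{n'-n}\det(xI-A)$.

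Every list of exponents above is fixed by $n$ and $\mu$, so the program has no tests. The two special cases follow by taking $\mu=2$ and $\mu=\max(2,n^\varepsilon)$. ∎

### 4.1 Example

We illustrate the recovery of the adjoint. Let $A=\begin{pmatrix}a&b\\c&e\end{pmatrix}$ and $\sigma=a+e$. At level $2$,
$$\chi=x^2-t\sigma x-tb+t^2\det A,\qquad P=1+tc,\qquad L=1-tc+\cdots,\qquad g=x-t\sigma.$$
Item 3 gives
$$S=-t^{-1}x^3+cx^3+2\sigma x^2+bx.$$
By (4), with $YX=e_1e_2^T$, these four terms contribute to the coefficient of $t^0$ in $\Phi_2(S)$ as follows:
$$-\begin{pmatrix}\sigma+a&2b\\2c&\sigma+e\end{pmatrix}+\begin{pmatrix}0&0\\c&0\end{pmatrix}+\begin{pmatrix}2\sigma&0\\0&2\sigma\end{pmatrix}+\begin{pmatrix}0&b\\0&0\end{pmatrix}=\begin{pmatrix}e&-b\\-c&a\end{pmatrix}.$$
Item 4 evaluates this coefficient by division with remainder at level $1$. No hypothesis on the minors of $A$ is used.

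## 5. Discussion on the algorithm

The method of [1] takes $\Theta(n)$ consecutive matrix products, and it requires a domain, exact divisions and nonzero minors. The present algorithm needs none of these hypotheses. With $\mu=2$ it has the same exponent of the operation count, and its multiplicative depth is within a factor $1+o(1)$ of the least possible. Since a step has depth $O(\log n)$, its total depth, additions included, is $O(\log^2n)$.

The operation count $O(n^\beta)$ without divisions is due to Villard [15]. There each generator is found by a lifting that produces the coefficients in $t$ one after another. A direct use of Newton's iteration would spend several consecutive products on each doubling of the precision. Theorems 2 and 3 reduce this to one product, with a bounded loss per level.

In [15] the adjoint is obtained by differentiating the determinant program, following Baur and Strassen [2]. That transformation retraces the program backwards and can double its depth. Theorem 1 plays the same role, but it crosses a whole level with four products.

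The Main Theorem counts ring operations, not bit operations. Its constants are large and grow as $\beta$ approaches $2$, so the improvement is asymptotic. We do not know whether $O(n^\beta)$ operations are always enough for multiplicative depth $\log_2n+O(1)$.
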